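# Optimal Compression for Adaptively Used Channels with Constant Kraus Span and for Unitary Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender holds an unknown quantum channel of fixed finite dimension, and a receiver wants to call it $n$ times in an arbitrary adaptive network. We determine the minimum communication up to an additive constant, at every fixed error, when the sender may use the channel $(1+\gamma)n$ times for any fixed $\gamma>0$. The result covers two kinds of compact families: those with constant Kraus span, which include all compact families of full-rank channels, and those consisting of unitary gates. For a regular $f$-parameter family the costs are $(f/2)\log n$ and $f\log n$, respectively, and only a bounded number of qubits is sent. In the first case the sender needs only a bounded number of parallel batches, and $n$ uses suffice if the Kraus rank is constant.

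*Introduction.* What a quantum state can reveal is fixed once the state has been prepared. What a quantum device reveals depends on its inputs, and each input may be computed coherently from all the earlier outputs. Query algorithms, feedback control and error-corrected sensing all rely on this kind of access. Consider a sender who owns an unknown device and a distant receiver who wants to call it $n$ times. Shipping every input and output costs $\Theta(n)$ qubits. We ask how much of this communication is necessary when the device itself may be used only about $n$ times.

A device with no input is a source of identically prepared states. Yang, Chiribella and Hayashi found the optimal compression of such a source for qubits [1]. Later work obtained the cost $(f/2)\log n$ for generic $f$-parameter families [2] and the additive constant for known nondegenerate spectra [3]. Less is known for devices with an input. Parallel calls to a unitary gate can be compressed into $O(\log n)$ qubits [4]. For a qubit gate used exactly $n$ times, the optimal leading cost of parallel calls is $3\log n$ with interaction and $(7/2)\log n$ without it [5]. For noisy channels, Ref. [6] proves a lower bound $(1-\epsilon)(f/2)\log n$ at error $\epsilon$. It approaches this bound for parallel calls to channels with fixed Choi support, but with a sender who *knows* the channel. Parallel uses of an unknown channel can be converted approximately into sequential ones, with an overhead polynomial in the input dimension [7]. To our knowledge, the optimal compression of adaptive calls to an unknown device has remained open.

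In this Letter we solve the problem for two classes of channels from a system $A$, of dimension $d$, to a finite-dimensional system $B$. We say that a family $\mathsf C$ has *constant Kraus span* if there is an operator space $\mathcal S$ with two properties:

- For each channel in $\mathsf C$, the products $K_i^\dagger K_j$ of its Kraus operators span $\mathcal S$.
- The product $K^\dagger K'$ lies in $\mathcal S$ also when $K$ and $K'$ are Kraus operators of different channels in $\mathsf C$.

This is a global strengthening of the Hamiltonian-in-Kraus-span condition of quantum metrology [8, 9]. It holds whenever the products of each channel span all operators on $A$. Examples are channels with full-rank Choi operator, unitary gates followed by nonzero depolarizing or erasure noise, and all state preparations ($d=1$). It also holds for qubit phase gates with nonzero dephasing.

Let $b$ be the Bures distance between Choi operators. Let $\mathrm{Cov}(\delta)$ be the smallest number of $b$-balls of radius $\delta$, centered in $\mathsf C$, that cover $\mathsf C$. Our main result is the following.

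**Theorem 1.** *Fix a compact family $\mathsf C$, an error $\epsilon\in(0,1)$ and a number $\gamma>0$. For all sufficiently large $n$, the following statements hold, with constants depending only on $\mathsf C,\epsilon,\gamma$.*

*(i) If $\mathsf C$ has constant Kraus span, then $n$ adaptive calls can be compressed with error at most $\epsilon$ into $\log\mathrm{Cov}(n^{-1/2})+O(1)$ classical bits and $O(1)$ qubits. The sender uses the channel at most $(1+\gamma)n$ times, in $O(1)$ parallel batches, and the receiver's messages are classical. If all channels in $\mathsf C$ have the same Kraus rank, $n$ uses suffice.*

*(ii) If $\mathsf C$ consists of unitary gates, then $n$ adaptive calls can be compressed with error at most $\epsilon$ into $\log\mathrm{Cov}(1/n)+O(1)$ classical bits and $O(1)$ qubits, with at most $(1+\gamma)n$ uses.*

*(iii) In both cases the total communication is optimal up to an additive constant, even against protocols with fully quantum messages and unlimited uses of the channel.*

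Call a family *regular with $f$ parameters* if $\mathrm{Cov}(\delta)=\Theta(\delta^{-f})$. The two costs are then $(f/2)\log n+O(1)$ and $f\log n+O(1)$. For instance, a qubit channel that is unknown except for a small fixed positive lower bound on its Choi operator costs $6\log n+O(1)$. An unknown $d$-dimensional gate costs $(d^2-1)\log n+O(1)$.

Part (i) also has a consequence inside a single laboratory. For these families, every adaptive experiment can be reproduced, up to error $\epsilon$, by a bounded number of parallel experiments whose probes are selected by a bounded number of classical bits. An asymptotic equivalence of adaptive and parallel strategies was known for the Fisher information of one parameter [10]. Here the entire output state is reproduced.

With more uses, the interaction can be removed altogether, so that the device is stored in a memory.

**Theorem 2.** *Under the assumptions of Theorem 1(i), one can store $(1+\gamma)dn$ parallel uses in $\log\mathrm{Cov}(n^{-1/2})+O(1)$ bits and $O(1)$ qubits, and later retrieve $n$ adaptive calls with error at most $\epsilon$. For constant Kraus rank, $dn$ uses suffice. For every $d$ there is a compact full-rank family for which the factor $d$ cannot be lowered at vanishing error, whatever the size of the memory.*

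*Compression protocol for constant Kraus span.* A *network* consists of an initial state and $n$ calls to the channel $\mathcal N\in\mathsf C$, separated by arbitrary operations on a finite memory of arbitrary size. A protocol consists of an encoder, which has black-box access to $\mathcal N$, and a decoder, which takes each input from the network and returns an output before the next call. Neither depends on $\mathcal N$ or on the network.

The encoder and the decoder share no prior entanglement. They exchange messages whose order and sizes are fixed in advance, and the cost is the number of bits and qubits sent in both directions. The timing of a message relative to the calls is visible neither to the encoder nor to the network. The error is the trace distance between the actual and the ideal final state of the network, maximized over networks and over $\mathsf C$.

Let $E=\mathbb C^r$, where $r$ is the largest Kraus rank in $\mathsf C$. A *dilation* of $\mathcal N$ is an isometry $V:A\to B\otimes E$ with $\mathcal N(\rho)=\mathrm{Tr}_E[V\rho V^\dagger]$. Two dilations of the same channel differ by a unitary on $E$. By Uhlmann's theorem,
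$$b(\mathcal N,\mathcal N')=\min\|V-V'\|_2 ,$$
where the minimum runs over dilations and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $\|\cdot\|$ for the operator norm and $\Pi$ for the Hilbert–Schmidt projection onto $\mathcal S$.

Let $\mathcal L$ be the complex span of all dilations of channels in $\mathsf C$. It is invariant under operators on $E$, and $X^\dagger Y\in\mathcal S$ for all $X,Y\in\mathcal L$. Fix a reference channel $\mathcal N_0\in\mathsf C$ with a dilation $V_0$, and define
$$\mathcal T=\{\alpha\in\mathcal L:V_0^\dagger\alpha=0\},\qquad V_\alpha=V_0\sqrt{I-\alpha^\dagger\alpha/n}+\frac{\alpha}{\sqrt n}.$$
For bounded $\alpha,\beta\in\mathcal T$ and large $n$, these operators are isometries and satisfy
$$V_\alpha^\dagger V_\beta=I+\frac{q(\alpha,\beta)}n+O(n^{-2}),\qquad q(\alpha,\beta)=\alpha^\dagger\beta-\frac{\alpha^\dagger\alpha+\beta^\dagger\beta}2\in\mathcal S. \tag{1}$$

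The protocol has three ingredients. The first is a quantum program of bounded dimension. Let $\mathsf F$ be a maximal $\delta$-separated subset of $\{\beta\in\mathcal T:\|\beta\|\le R\}$. For a positive definite operator $\Gamma$ on $A$, define a matrix and a set of unit vectors in $\mathbb C^{\mathsf F}$ by
$$\kappa_\Gamma(\alpha,\beta)=e^{\mathrm{Tr}[\Gamma q(\alpha,\beta)]},\qquad |\beta;\Gamma\rangle=\kappa_\Gamma^{1/2}|\beta\rangle . \tag{2}$$
These vectors have the same overlaps as multimode coherent states with amplitudes $\beta\sqrt\Gamma$, the limit states of local asymptotic normality [11].

We call $\Gamma$ the *budget* of the program. Only $\Pi\Gamma$ matters in Eq. (2), so the definition extends to Hermitian operators with the same projection as a positive definite one. Given a constant $c>0$, a budget is *admissible* if $\Pi\Gamma=\Pi\Gamma'$ for some $cI\le\Gamma'\le I/c$.

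Below, $C$ denotes constants depending only on $\mathsf C$. The symbols $O$ and $o$ may depend on all parameters fixed before $n$, but are uniform in the channels and in the network.

**Lemma 1.** *Fix $R_0,\nu,\zeta>0$ and $s\in[1/2,1]$, with $s=1$ unless the Kraus rank is constant. There is an $R$ such that the following holds for every fixed $\delta>0$ and $\Gamma>0$, and for large $n$.*

*If $b(\mathcal N,\mathcal N_0)\le R_0/\sqrt n$, one parallel batch of at most $(s^2\mathrm{Tr}\,\Gamma+\nu)n$ uses prepares a mixture $\int\tau_{\omega,\Gamma}\,dP(\omega)$ of states on $\mathbb C^{\mathsf F}$. The probes do not depend on $\mathcal N_0$, and $P$ does not depend on $\Gamma$. With probability at least $1-\zeta$ over $\omega$, there are a label $\beta\in\mathsf F$ and a dilation $U'$ of $\mathcal N$, both independent of $\Gamma$, such that*
$$\tfrac12\big\|\tau_{\omega,\Gamma}-|\beta;\Gamma\rangle\langle\beta;\Gamma|\big\|_1\le\delta\sqrt{\mathrm{Tr}\,\Gamma}+o(1), \tag{3}$$
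$$n\,\|V_\beta^\dagger U'-I\|\le C[\delta+(1-s)R_0]^2+o(1). \tag{4}$$

The second ingredient lets the program answer a call on an arbitrary input and survive with a slightly modified budget. Fix a measurement $\{P_x\}$ on $E$ whose elements form a basis of the operators on $E$. In the Appendix we construct bounded Hermitian operators $Y_x\in\mathcal S$ satisfying
$$\sum_x\mathrm{Tr}[Y_xS]\;V_0^\dagger P_xV_0=S\qquad\forall S\in\mathcal S. \tag{5}$$
Thus, when $V_0$ acts on an input $\rho$ and the environment is measured, $Y_x$ is an unbiased estimate of $\Pi\rho$.

**Lemma 2.** *For every admissible $\Gamma$ and large $n$, there is an isometry $J_\Gamma$ on $\mathbb C^{\mathsf F}\otimes A$ such that, for all $\beta\in\mathsf F$,*
$$\Big\|J_\Gamma\big(|\beta;\Gamma\rangle\otimes I_A\big)-\sum_x|x\rangle\otimes\big|\beta;\Gamma-Y_x/n\big\rangle\otimes\sqrt{P_x}\,V_\beta\Big\|=O(n^{-3/2}). \tag{6}$$
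*The bound is uniform over admissible budgets.*

The error in Eq. (6) remains negligible after $n$ calls. Each call is charged to the budget according to an estimate of its input. The estimate causes no additional disturbance, because it is read from an environment that the network never receives.

A program wastes few uses only if its budget is nearly proportional to the average input it will serve. The network chooses these inputs adaptively, so the average is not known in advance. The third ingredient is therefore calibrated forecasting [12], based on Blackwell's approachability argument [13]. The decoder keeps programs of several types and distributes the calls so that each type receives the right average input.

Choose a small $\eta>0$ and an $\eta$-net $\sigma_1,\dots,\sigma_g$ of the density matrices on $A$, in Hilbert–Schmidt norm. Set
$$\mu=\eta/g,\qquad k=\lceil\mu n\rceil,\qquad \Gamma_i=\mu(\sigma_i+3\eta I),\qquad c=\eta\mu .$$
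The decoder records Hermitian matrices $D_i\in\mathcal S$, initially zero. Put $u_i=D_i/\|D_i\|_2$, with $u_i=0$ if $D_i=0$. For every state $\rho$, an index with $\|\rho-\sigma_i\|_2\le\eta$ satisfies $\mathrm{Tr}[D_i(\rho-\sigma_i-\eta u_i)]\le0$. By the minimax theorem, there is a probability distribution $p$ with
$$\sum_ip_i\,\mathrm{Tr}[D_i(\rho-\sigma_i-\eta u_i)]\le0\qquad\text{for every state }\rho. \tag{7}$$

The protocol is as follows.

- *Encoder.* Spend $\lfloor\eta n\rfloor$ uses to estimate $\mathcal N$ by an element $\mathcal N_0$ of a smallest $n^{-1/2}$-cover of $\mathsf C$, and send its index. Whenever type $i$ is requested, use Lemma 1 to prepare a program with budget $\Gamma_i$, and send it.

- *Decoder.* At each call, draw a type $i$ from a distribution satisfying Eq. (7). If no program of that type is in stock, request one. If its current budget $\Gamma$ is not admissible, abort and answer all remaining calls with a fixed state. Otherwise apply $J_\Gamma$, measure $x$, discard $E$ and return $B$. Then update
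$$\Gamma\leftarrow\Gamma-Y_x/n,\qquad D_i\leftarrow D_i+Y_x-\Pi\sigma_i-\eta u_i. \tag{8}$$
Discard a program once it has served $k$ calls.

At most $n/k$ programs are exhausted, and at most one of each type is unfinished. Hence there are at most
$$M=\lfloor1/\mu\rfloor+g\le(1+\eta)/\mu$$
requests, a number independent of $n$. Dummy messages can complete the schedule. Apart from the index of $\mathcal N_0$, only $O(1)$ bits and qubits are exchanged. The number of uses is at most
$$\eta n+M\big[s^2\mu(1+3\eta d)+\nu\big]n\le(s^2+10d\eta)\,n,\qquad\text{where }\nu=\eta\mu. \tag{9}$$
In general we take $s=1$ and $10d\eta\le\gamma$. For constant Kraus rank we take $s^2=1-10d\eta$, so that $n$ uses suffice. The Appendix shows that the error can be made smaller than $\epsilon$, which proves Theorem 1(i).

*Compression protocol for unitary gates.* A unitary gate has no environment from which to estimate the input. On the other hand, its deviation from a reference gate can be accumulated coherently and delivered in a single call. The idea of delivering it at a random time is borrowed from randomized Hamiltonian simulation [14, 15].

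For any fixed confidence below one, $m$ uses suffice to estimate a gate to diamond distance $O(1/m)$ [16]. On unitary gates this distance is equivalent to $b$ (see the Appendix). Hence $\lfloor\gamma n\rfloor$ uses select an element $U_0$ of a smallest $(1/n)$-cover such that, with probability at least $1-\epsilon/2$,
$$U=U_0e^{iH/n},\qquad\|H\|\le R,$$
up to a global phase. Here $R$ is independent of $n$. Divide the calls into $M$ consecutive blocks, each of length at most $\lceil n/M\rceil$.

- *Encoder.* Send the index of $U_0$. For a block of length $k$, apply $(U_0^\dagger U)^k$ to the system received from the decoder and return it.

- *Decoder.* In each block, pick one call uniformly at random and pass its input through the encoder. Finish every call by applying $U_0$.

The blocks require $n$ uses and $2M\lceil\log d\rceil$ qubits. To bound the error, expand the action of one block, including the intervening operations of the network, in powers of the map $i[H,\cdot\,]$. The ideal block and the averaged actual block agree at order zero. They also agree at order one, because a term of size $k/n$ is inserted at each position with probability $1/k$. Each remainder has diamond norm at most $e^x-1-x$, where $x=2Rk/n$. Summing over the blocks gives an error $O(R^2/M)$, which is below $\epsilon/2$ for a large constant $M$. This proves Theorem 1(ii).

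*Optimality of the protocols.* As in Ref. [6], the lower bound comes from estimation. We combine it with a standard dimension count [17, 18], which avoids the factor $1-\epsilon$. Let $\delta_n=n^{-1/2}$ in case (i) and $\delta_n=1/n$ in case (ii).

By Eq. (11) below, or by Ref. [16], some network with $n$ calls estimates $\mathcal N$ to distance $R\delta_n$ with probability at least $(1+\epsilon)/2$, for a constant $R$. Let $\mathsf P$ be a maximal $3R\delta_n$-separated subset of $\mathsf C$. When connected to a protocol with error $\epsilon$, this network identifies every element of $\mathsf P$ with probability at least $(1-\epsilon)/2$.

Suppose that the protocol exchanges $Q$ bits and qubits. Purify all local operations, and treat a bit as a qubit of which its author keeps a copy. The state of the receiver, network included, is supported in a subspace that does not depend on $\mathcal N$. Initially this subspace has dimension one. Local isometries preserve the dimension, and receiving a qubit doubles it. Sending a qubit replaces the subspace $\mathcal M$ by $\langle0|\mathcal M+\langle1|\mathcal M$, which at most doubles it.

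The final subspace therefore has dimension at most $2^Q$. The probabilities of correct identification sum to at most this dimension, so
$$2^Q\ge\tfrac12(1-\epsilon)\,|\mathsf P|.$$

The balls of radius $3R\delta_n$ around $\mathsf P$ cover $\mathsf C$. A $\delta_n$-separated subset of one ball lifts, by choosing dilations closest to a fixed dilation of the center, to a $\delta_n$-separated subset of a Euclidean ball of the same radius. Such a set has $O(1)$ elements. Hence $\mathrm{Cov}(\delta_n)=O(|\mathsf P|)$, and
$$Q\ge\log\mathrm{Cov}(\delta_n)-O(1).$$
This proves Theorem 1(iii).

*Compression protocol for storage.* Any $n$ density matrices satisfy $\sum_t\rho_t\le nI$. A budget slightly larger than the identity can therefore serve every network, and forecasting becomes unnecessary.

- *Encoder.* Estimate $\mathcal N_0$ as in the first protocol. Store its index and one program with budget $(1+2\eta)I$.

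- *Decoder.* Answer all $n$ calls from this program by Lemma 2, updating the budget as in Eq. (8).

The probes in Lemma 1 do not depend on $\mathcal N_0$, so all uses can be made in parallel. Their number is governed by the trace of the budget, which is the origin of the factor $d$ in Theorem 2. The error and the optimality of this factor are treated in the Appendix.

*Conclusion.* For compact families with constant Kraus span, and for unitary gates, $n$ adaptive calls cost as much communication as naming one of the channels that $n$ calls can tell apart, up to an additive constant. The quantum communication and the number of rounds stay bounded as $n$ grows.

The results hold at fixed dimension and fixed error, and we have not optimized the constants or the gate complexity. We do not know whether the extra $\gamma n$ uses can be removed for unitary gates or for varying Kraus rank. Families outside our two classes also remain open, in particular noisy channels for which error correction restores Heisenberg scaling.

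## Appendix

### Elementary properties of dilations and programs

*Right inverses.* Let $V$ be a dilation of a channel in a compact family with constant Kraus span. The map $G\mapsto V^\dagger GV$ sends the operators on $E$ onto $\mathcal S$. Its Moore–Penrose inverse $G_V$ commutes with taking adjoints and satisfies
$$V^\dagger G_V(S)V=S,\qquad\|G_V(S)\|\le C\|S\|\qquad\forall S\in\mathcal S. \tag{10}$$
The constant is uniform because the set of dilations is compact and the range $\mathcal S$ is fixed.

The coefficients of $G_{V_0}(S)$ in the basis $\{P_x\}$ are linear in $S$ and real for Hermitian $S$. They can thus be written as $\mathrm{Tr}[Y_xS]$, with Hermitian $Y_x\in\mathcal S$ and $\|Y_x\|\le C$. This gives Eq. (5).

*Gram matrices.* Distinct coherent states are linearly independent. For admissible budgets, the amplitudes $\beta\sqrt{\Gamma'}$ are bounded in number and in norm, and are uniformly separated. By compactness, $\kappa_\Gamma\ge\lambda I$ for a constant $\lambda>0$ that depends only on $R,\delta,c$ and the dimensions.

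We will also use the following fact. Let $T_1,T_2$ be linear maps of norm $O(1)$ on the same space, with $T_1^\dagger T_1$ bounded below by a positive constant and $\|T_1^\dagger T_1-T_2^\dagger T_2\|\le\xi=o(1)$. Then there is an isometry $J$ on the range of $T_1$ with $\|JT_1-T_2\|=O(\xi)$. Indeed, $X=T_2T_1^{-1}$ satisfies $X^\dagger X=I+O(\xi)$ on that range, and we take $J=X(X^\dagger X)^{-1/2}$.

*Random dilation and estimation.* We use two known results.

1. The random dilation superchannel [7, Theorem 3], also obtained in [19], converts $m$ parallel uses of any channel of Kraus rank at most $r$ exactly into the channel $\mathbb E_U[U^{\otimes m}(\cdot)U^{\dagger\otimes m}]$. Here $U$ is a Haar-random dilation with environment $\mathbb C^r$.
2. From $m$ copies of a pure state in dimension $D$, one can obtain an estimate with mean infidelity $(D-1)/(m+D)$ [20].

Write $|X\rangle\!\rangle=\sum_jX|j\rangle\otimes|j\rangle$. Maximally entangled probes produce copies of $|U\rangle\!\rangle/\sqrt d$. By Markov's inequality, $m$ copies give an operator $\hat U$ such that, with probability at least $1-\zeta$,
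$$\min_\phi\|\hat U-e^{i\phi}U\|_2\le C/\sqrt{m\zeta}. \tag{11}$$
In the first step of the encoder, we choose the element $\mathcal N_0$ of the cover that has a dilation closest to $\hat U$. With the same probability, and for large $n$, it satisfies
$$b(\mathcal N,\mathcal N_0)\le R_0/\sqrt n,\qquad R_0=C/\sqrt{\eta\zeta}. \tag{12}$$

*Constant rank.* On a compact family of constant Kraus rank, the nonzero Choi eigenvalues are at least some $\lambda_0>0$. The operator $\mathrm{Tr}_B[V_0V_0^\dagger]$ on $E$ has exactly these eigenvalues. Hence
$$\|GV_0\|_2^2\ge\lambda_0\|G\|_2^2\qquad\text{for every operator }G\text{ on }E. \tag{13}$$
Two Choi operators $\Omega,\Omega'$ of such a family satisfy
$$b\le\|\sqrt\Omega-\sqrt{\Omega'}\|_2\le\lambda_0^{-1/2}\|\Omega-\Omega'\|_2,$$
while $\|\mathcal N-\mathcal N'\|_\diamond\le2b$. Thus $b$ is equivalent to the diamond distance on the family.

### Proof of Lemma 1

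Apply the random dilation superchannel to the whole batch, and condition on the resulting dilation $U_0$. The probes form three groups, with no entanglement between different groups. The first two groups use at most $\nu n/3$ calls each and serve to align $U_0$ with $V_0$. The third carries the program. All corrections act on output environments, so they can be made after the batch has been run.

*Coarse alignment.* Use the first group to obtain $\hat U$ as in Eq. (11). Choose a unitary $W_1$ on $E$ that minimizes $\|W_1\hat U-V_0\|_2$, and apply it to all remaining environments. Since $b(\mathcal N,\mathcal N_0)\le R_0/\sqrt n$, with probability at least $1-\zeta/2$ there is a phase $\phi$ for which $U_1=e^{i\phi}W_1U_0$ satisfies $\|U_1-V_0\|=O(n^{-1/2})$. Global phases do not affect the states and need not be known.

Any two isometries satisfy
$$\tfrac12(V^\dagger U+U^\dagger V)=I-\tfrac12(U-V)^\dagger(U-V). \tag{14}$$
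Consequently $V_0^\dagger U_1=I+iH+O(1/n)$, where $H\in\mathcal S$ is Hermitian and $\|H\|=O(n^{-1/2})$.

*Fine alignment.* The second group estimates the traceless part of $H$ with accuracy $o(n^{-1/2})$. Let $L=\lceil n^{1/4}\rceil$. For orthonormal $e,e'\in A$, use the probe $(e^{\otimes L}+e'^{\otimes L})/\sqrt2$. Its output has amplitudes
$$\frac{1+iL\langle e|H|e\rangle+O(L^2/n)}{\sqrt2},\qquad\frac{1+iL\langle e'|H|e'\rangle+O(L^2/n)}{\sqrt2}$$
along the orthonormal vectors $v=(V_0e)^{\otimes L}$ and $v'=(V_0e')^{\otimes L}$. The observable $i|v\rangle\langle v'|-i|v'\rangle\langle v|$ has norm one and mean
$$L\big(\langle e|H|e\rangle-\langle e'|H|e'\rangle\big)+O(L^2/n).$$
With $\Theta(n/L)$ repetitions, we estimate the difference in parentheses with bias $O(n^{-3/4})$ and standard deviation $O(n^{-5/8})$.

A fixed finite list of pairs $(e,e')$ determines the traceless part of $H$. Project the resulting estimate onto $\mathcal S$, which contains $I$. By Chebyshev's inequality, with probability $1-o(1)$ we obtain a Hermitian $\hat H\in\mathcal S$ with
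$$\|H-hI-\hat H\|\le n^{-3/5},\qquad h=\mathrm{Tr}H/d .$$
For $d=1$ we simply take $\hat H=0$.

Apply $W_2=e^{-iG_{V_0}(\hat H)}$ to the remaining environments, and set $U=e^{-ih}W_2U_1$. By Eq. (10),
$$\|U-V_0\|=O(n^{-1/2}),\qquad V_0^\dagger U=I+O(n^{-3/5}).$$
Define
$$\alpha=\sqrt n\,\big[U-V_0-G_{V_0}(V_0^\dagger U-I)\,V_0\big].$$
Then $\alpha\in\mathcal L$ and $V_0^\dagger\alpha=0$. Moreover,
$$\|\alpha\|\le R,\qquad\|U-V_\alpha\|=O(n^{-3/5}), \tag{15}$$
with $R$ depending only on $\mathsf C,R_0,\nu,\zeta$.

Let $\omega$ consist of $U_0$ and the outcomes obtained from the first two groups. Its law does not depend on the third group, and Eq. (15) holds with probability at least $1-\zeta$ for large $n$. On this event, choose $\beta\in\mathsf F$ with $\|\beta-s\alpha\|\le\delta$.

*Writing the program.* The third group consists of $m=\lceil s^2n\,\mathrm{Tr}\,\Gamma\rceil$ copies of $|\sqrt\sigma\rangle\!\rangle$, where $\sigma=\Gamma/\mathrm{Tr}\,\Gamma$. Given $\omega$, its output is $|U\sqrt\sigma\rangle\!\rangle^{\otimes m}$. The trace distance of this state from $|V_{\beta/s}\sqrt\sigma\rangle\!\rangle^{\otimes m}$ is at most
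$$\sqrt m\,\|U-V_{\beta/s}\|\le\delta\sqrt{\mathrm{Tr}\,\Gamma}+o(1).$$
For $\beta',\beta''\in\mathsf F$, Eq. (1) gives
$$\big(\mathrm{Tr}[\sigma V_{\beta'/s}^\dagger V_{\beta''/s}]\big)^m=\kappa_\Gamma(\beta',\beta'')+O(1/n).$$
By the fact on Gram matrices, a single isometry maps every vector $|V_{\beta'/s}\sqrt\sigma\rangle\!\rangle^{\otimes m}$ to $|\beta';\Gamma\rangle$, with error $O(1/n)$. Extend it to a channel by sending the orthogonal complement of their span to a fixed state. The output of this channel is $\tau_{\omega,\Gamma}$, and Eq. (3) follows.

*Comparison with the true channel.* We first find a dilation $\tilde U$ of $\mathcal N$ such that
$$\|\tilde U-V_\beta\|\le\Delta/\sqrt n,\qquad\Delta=\delta+(1-s)R_0+o(1). \tag{16}$$
If $s=1$, take $\tilde U=U$.

Otherwise the Kraus rank is constant. Choose a dilation $U_*$ of $\mathcal N$ with $\|U_*-V_0\|\le R_0/\sqrt n$, and write $U=WU_*$. Then $\|(W-I)V_0\|=O(n^{-1/2})$. By Eq. (13), $W=e^{iG}$ with $G$ Hermitian and $\|G\|=O(n^{-1/2})$. Equation (15) now gives
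$$\alpha/\sqrt n=iGV_0+(U_*-V_0)+o(n^{-1/2}).$$
It follows that
$$e^{isG}U_*=V_{s\alpha}+(1-s)(U_*-V_0)+o(n^{-1/2}),$$
so $\tilde U=e^{isG}U_*$ satisfies Eq. (16).

Finally, we remove the first-order part of the overlap by changing the Kraus representation, as in Refs. [8, 9]. By Eq. (14),
$$V_\beta^\dagger\tilde U=I+i\tilde H+Z,\qquad\|\tilde H\|\le\Delta/\sqrt n,\qquad\|Z\|\le\Delta^2/(2n),$$
with $\tilde H$ and $Z$ Hermitian. On the other hand,
$$V_\beta^\dagger\tilde U=(V_0+\beta/\sqrt n)^\dagger\tilde U-\frac{\beta^\dagger\beta}{2n}+O(n^{-3/2}).$$
The first two terms lie in $\mathcal S$, which is closed under adjoints. Hence $\|\tilde H-\Pi\tilde H\|=O(n^{-3/2})$.

Put $G'=G_{\tilde U}(\Pi\tilde H)$ and $U'=e^{-iG'}\tilde U$. Expanding the exponential and using Eq. (10), we get
$$\|V_\beta^\dagger U'-I\|\le\|Z\|+\|\tilde H-\Pi\tilde H\|+\|G'\|\,\|\tilde U-V_\beta\|+\tfrac12\|G'\|^2\le\frac{C\Delta^2+o(1)}n .$$
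This is Eq. (4). ∎

### Proof of Lemma 2

For large $n$, the budgets $\Gamma-Y_x/n$ are admissible with constant $c/2$, so all vectors in Eq. (6) are defined. On $\mathbb C^{\mathsf F}\otimes A$, let $T_1=\kappa_\Gamma^{1/2}\otimes I$ and
$$T_2(|\beta\rangle\otimes|\psi\rangle)=\sum_x|x\rangle\otimes|\beta;\Gamma-Y_x/n\rangle\otimes\sqrt{P_x}V_\beta|\psi\rangle .$$
Write $q=q(\alpha,\beta)$. The $(\alpha,\beta)$ block of $T_2^\dagger T_2$ is
$$\kappa_\Gamma(\alpha,\beta)\sum_xe^{-\mathrm{Tr}[Y_xq]/n}\,V_\alpha^\dagger P_xV_\beta
=\kappa_\Gamma(\alpha,\beta)\Big[V_\alpha^\dagger V_\beta-\frac1n\sum_x\mathrm{Tr}[Y_xq]\,V_0^\dagger P_xV_0+O(n^{-3/2})\Big].$$
Since $q\in\mathcal S$, Eq. (5) shows that the last sum equals $q$. It cancels the term of order $1/n$ in Eq. (1). Therefore $T_2^\dagger T_2=T_1^\dagger T_1+O(n^{-3/2})$. The map $T_1$ is invertible with $T_1^\dagger T_1\ge\lambda I$, and the fact on Gram matrices provides $J_\Gamma$. ∎

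### Precision analysis for constant Kraus span

Use Eq. (12) with failure probability $\zeta$, and Lemma 1 with failure probability $\zeta/M$. The variables $\omega_1,\dots,\omega_M$ of the successive batches have a law that does not depend on the requested types. We may therefore sample them before the network starts.

Condition on $\mathcal N_0$ and on these variables. Outside an event of probability $2\zeta$, every batch $j$ has a label $\beta_j$ and a dilation $U'_j$ satisfying Eqs. (3) and (4). We now pass from the actual protocol to the ideal channel in four steps.

*Step 1.* Replace the $j$th program by $|\beta_j;\Gamma_i\rangle$, where $i$ is the requested type. By Eq. (3), the final state changes by at most $CM\delta+o(1)$.

*Step 2.* Answer each call assigned to program $j$ by applying $V_{\beta_j}$ and measuring $\{P_x\}$ on $E$. Keep the classical updates and the abort rule. In this process we can regard each program as being exactly in the state $|\beta_j;\Gamma\rangle$, with $\Gamma$ determined by the classical history. Equation (6) is an operator norm bound, so it also applies to inputs entangled with the network. Summing over the calls, the final state changes by $O(n^{-1/2})$.

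*Step 3.* Remove the abort rule. We show that, in the resulting process, the rule would be triggered with probability $o(1)$.

Let $\rho_t$ be the marginal state of the $t$th input, conditioned on the decoder's history before the type is drawn. Given this history, the draw is independent of the network. By Eq. (5) and $\|V_{\beta_j}-V_0\|=O(n^{-1/2})$,
$$\mathbb E[Y_{x_t}\mid\text{history, type}]=\Pi\rho_t+O(n^{-1/2}). \tag{17}$$
Let $\Phi_t$ be the value of $\sum_i\|D_i\|_2^2$ after $t$ calls. The increments of $D_i$ are bounded and $D_i\in\mathcal S$. Equations (7), (8) and (17) thus imply
$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\text{history}]\le O(1)+O\big(\sqrt{\Phi_{t-1}/n}\big)\le K\Big(1+\frac{\Phi_{t-1}}n\Big),$$
with $K$ independent of $n$. So $(\Phi_t+n)(1+K/n)^{-t}$ is a nonnegative supermartingale. Its maximal inequality gives
$$\Pr\big[\max_{t\le n}\Phi_t>n^{3/2}\big]\le e^Kn^{-1/2}.$$

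Outside this event, $\|D_i\|_2\le n^{3/4}$ at all times. Consider a program of type $i$ that has served $\ell<k$ calls. These calls are consecutive among the calls of type $i$, so summing Eq. (8) over them yields
$$\sum Y_x=\ell\,\Pi\sigma_i+Z,\qquad\|Z\|\le\eta\ell+2n^{3/4}\le2\eta\mu n$$
for large $n$. The budget of the program therefore has the same projection as
$$(\mu-\ell/n)\,\sigma_i+3\eta\mu I-Z/n .$$
This operator lies between $\eta\mu I$ and $(1+5\eta)\mu I$. For small $\eta$, the budget is admissible.

*Step 4.* Replace every $V_{\beta_j}$ by $U'_j$. Purify both processes, including their classical histories. Operations common to the two processes preserve the overlap of their state vectors. A call applies an isometry controlled by the history, and changes the overlap by at most
$$\xi=\max_j\|V_{\beta_j}^\dagger U'_j-I\|.$$
The final overlap has modulus at least $1-n\xi$. By Eq. (4), the trace distance is at most
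$$\sqrt{2n\xi}\le C[\delta+(1-s)R_0]+o(1).$$

After Step 4, every call applies a dilation of $\mathcal N$. The history only selects which dilation is used, and the network never receives an environment. Its final state is therefore exactly the ideal one.

Since $1-s\le10d\eta$, Eq. (12) gives $(1-s)R_0\le C\sqrt{\eta/\zeta}$. The total error is at most
$$2\zeta+C\sqrt{\eta/\zeta}+CM\delta+o(1). \tag{18}$$
Take $\zeta=\epsilon/8$. Next choose $\eta$ so that the second term is at most $\epsilon/4$ and $10d\eta\le\min\{\gamma,1/2\}$. This fixes $M$ and $R$. Then choose $\delta$ so that the third term is at most $\epsilon/4$. For large $n$ the error is at most $\epsilon$, which completes the proof of Theorem 1(i). ∎

### Precision analysis and optimality for storage

Take $\nu=c=\eta$, choose $s$ as before, and abort if the budget ceases to be admissible. The number of uses is at most
$$\eta n+[s^2d(1+2\eta)+\eta]n\le(s^2+10d\eta)\,dn .$$
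Steps 1, 2 and 4 apply with $M=1$. For Step 3, Eq. (17) and Doob's inequality show that, with probability $1-o(1)$,
$$\Big\|\sum_{t\le\ell}(Y_{x_t}-\Pi\rho_t)\Big\|\le\eta n\qquad\text{for all }\ell\le n .$$
Since $0\le\sum_{t\le\ell}\rho_t\le nI$, the budget always has the same projection as an operator between $\eta I$ and $(1+3\eta)I$. It is therefore admissible, and Eq. (18) holds again. This proves the achievability claims of Theorem 2.

For the converse, consider the channels that measure the input in a fixed basis and, on outcome $a\in\{1,\dots,d\}$, output a random sign with mean $\theta_a\in[-1/2,1/2]$. They form a compact family with full-rank Choi operators. Suppose that, along a sequence $n\to\infty$, storing at most $wn$ uses permits the retrieval of $n$ calls with vanishing error. We allow the encoder to be adaptive.

Given the record of measured inputs and output signs of the encoder's uses, the stored state does not depend on $\theta$. For $\theta=0$, some input $a$ occurs at most $wn/d$ times on average. Compare $\theta=0$ with the channel obtained by changing only $\theta_a$, to $n^{-1/2}$. By the chain rule, the relative entropy of the first record with respect to the second is at most
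$$-\frac{wn}{2d}\ln\Big(1-\frac1n\Big)=\frac w{2d}+o(1).$$

Now let the network call input $a$ all $n$ times and output the sum of the signs divided by $\sqrt n$. Because the error vanishes, the two output laws converge weakly to Gaussians of unit variance, with means $0$ and $1$. Their relative entropy is $1/2$. Data processing and lower semicontinuity of relative entropy give $1/2\le w/(2d)$, that is, $w\ge d$. ∎
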